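# Convexity and Cramér-type moderate deviation for Studentized non-linear statistics

Claude

*Autonomous unpublished manuscript*

Let $\bar X$ be the mean of $n$ i.i.d. random vectors with expectation $\mu$, and let $T_n$ be $\sqrt n[g(\bar X)-g(\mu)]$ divided by its plug-in standard deviation. We show that convexity governs whether the upper tail of $T_n$ is normal under moment conditions alone. Suppose that $g$ is convex and differs from a linear approximation at $\mu$ by at most a quadratic term, that the data have two moments, and that the linear term is non-degenerate and has three. Then, in every separable Hilbert space, $P(T_n\ge x)=[1-\Phi(x)]\exp\{O((1+x)^3/\sqrt n)\}$ for $0\le x=o(\sqrt n)$. If $g\in C^2(\mathbb R^d)$ is not convex, then after a suitable linear function is added to $g$, the approximation fails just beyond $\sqrt{\log n}$ for a law with all moments. For general smooth $g$, the condition $\mathbb E\exp(s\|X\|^{2/5})<\infty$ restores the normal range $o(n^{1/6})$, and the exponent $2/5$ is sharp. For confidence limits obtained by optimizing $g$ over Hotelling's ellipsoid, we prove a skewness-corrected expansion under the assumptions of the first result, without convexity.

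*Keywords:* Cramér-type moderate deviation; convexity; delta method; self-normalization

## 1. Introduction

This paper asks which Studentized functions of a sample mean inherit the normal tails of Student's statistic $t_n$. For centered, non-degenerate i.i.d. variables with a finite third moment, Shao (1999) and Jing, Shao and Wang (2003) proved that

$$P(t_n\ge x)/[1-\Phi(x)]\to1\quad\text{uniformly for }0\le x\le o(n^{1/6}).\tag{1.1}$$

For the standardized mean, this range calls for Linnik's condition $\mathbb E\exp(s|X|^{1/2})<\infty$ (Ibragimov and Linnik, 1971). Wang (2011) and Gao, Shao and Shi (2022) refined (1.1) by a skewness factor.

Shao and Zhou (2016) studied non-linear statistics $(S_n+D_{1n})/(V_n(1+D_{2n})^{1/2})$, where $S_n/V_n$ is a self-normalized sum. The manuscript of Liu, Shao and Xu, which is our starting point, brings the skewness factor into this setting. In both works the upper bound contains the additive terms

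$$P(|D_{1n}|>V_n/(4x))+P(|D_{2n}|>1/(4x^2)).\tag{1.2}$$

Under polynomial moments these terms may decay only polynomially in $n$. They then exceed the normal tail as soon as $x/\sqrt{\log n}\to\infty$.

Theorems free of such terms are known for Hotelling's statistic (Liu and Shao, 2013), and for $U$-statistics whose kernel is dominated pointwise by its projection (Lai, Shao and Wang, 2011; Shao and Zhou, 2016). For general functions of a mean, the bounds of Wang, Jing and Zhao (2000) and Pinelis and Molzon (2016) control absolute errors. Gao and Zhao (2011) obtain logarithmic asymptotics when the mean itself satisfies a moderate deviation principle. We know of no earlier version of (1.1) for this class under moment conditions alone.

We prove that (1.2) can be dropped for convex functions, and that convexity is necessary if the conclusion is to survive the addition of a linear statistic. We also find the sharp range without convexity under Linnik-type conditions, and a normalization that needs no convexity.

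The mechanism is geometric. The usual lower confidence limit is the minimum, over Hotelling's ellipsoid, of the tangent plane of $g$ at $\bar X$. The ellipsoid can discard $k$ arbitrary observations at a cost of about $k$ in its squared radius. The tangent plane, however, is taken at a point that one outlier can move anywhere. Convexity keeps the plane below $g$ wherever that point lies.

The deletion step is a dual form of the Cauchy–Schwarz argument of Jing, Shao and Wang (2003). The ellipsoid is the Euclidean likelihood region of Owen (2001), and Duchi, Glynn and Namkoong (2021) studied optimization over such regions at fixed confidence levels. Our conjugate measure is a truncated version of the one in Shao and Zhou (2016) and Gao, Shao and Shi (2022). In place of a randomized concentration inequality we condition on half of the sample. Splitting the sample is an old device in Berry–Esseen theory; see Callaert and Janssen (1978).

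## 2. Main Results

Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors with mean $\mu$ in a real separable Banach space $\mathbb B$, and let $g:\mathbb B\to\mathbb R$ be continuous. Put

$$s_n^2(\ell)=\frac1n\sum_{i=1}^n\ell(X_i-\bar X)^2\quad(\ell\in\mathbb B^*),\qquad T_n=\frac{\sqrt n\,[g(\bar X)-g(\mu)]}{s_n(g'(\bar X))}.\tag{2.1}$$

Here $g'$ is the Fréchet derivative or, for convex $g$, any choice of subgradient that makes $T_n$ measurable. We set $0/0=0$ and $\pm a/0=\pm\infty$ for $a>0$. We use two conditions.

**(C1)** There are $b\in\mathbb B^*$ and $L,r>0$ such that
$$|g(\mu+a)-g(\mu)-b(a)|\le L\|a\|^2\quad\text{for }\|a\|\le r.$$

**(C2)** The variable $\xi=b(X-\mu)$ has variance $\sigma^2>0$, and for some $B\ge1$ and all $n$,
$$\mathbb E|\xi|^3\le B,\qquad \mathbb E\|X-\mu\|^2\le B,\qquad \sqrt n\,\mathbb E\|\bar X-\mu\|\le B.$$

In a Hilbert space the last inequality follows from the preceding one.

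**Theorem 2.1.** *Let $g$ be convex, and assume (C1) and (C2). There are $c,A>0$, depending only on $B,L,r,\sigma$, such that*

$$P(T_n\ge x)=[1-\Phi(x)]\exp\{O_1(1+x)^3/\sqrt n\}\tag{2.2}$$

*for all $x\ge0$ with $1+x\le c\sqrt n$, where $|O_1|\le A$. In particular, $T_n$ satisfies (1.1).*

For concave $g$ the same result holds for the lower tail.

For the converse, recall that $g$ is *quasi-convex* if all its sublevel sets are convex. Call $(x_n)$ *moderate* if $x_n/\sqrt{\log n}\to\infty$ and $x_n/\sqrt n\to0$.

**Theorem 2.2.** *Let $\mathbb B=\mathbb R^d$ and $g\in C^2(\mathbb R^d)$.*

*(i) If $g$ is not quasi-convex, then for every moderate sequence there is a law with a smooth positive density, all moments finite and $\sigma>0$, such that for some $c>0$ and all large $n$,*

$$P(T_n\ge x_n)\ge c\,e^{-x_n^2/4}.\tag{2.3}$$

*(ii) The following are equivalent, where $T_n$ and $\sigma$ are formed from $g+\ell$.*

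* *(a) The function $g$ is convex.*
* *(b) For every linear $\ell$ and every law with $\mathbb E\|X\|^3<\infty$ and $\sigma>0$, the statistic $T_n$ satisfies (1.1).*
* *(c) There is a moderate sequence such that $P(T_n\ge x_n)=O(1-\Phi(x_n))$ for every linear $\ell$ and every law with all moments finite and $\sigma>0$.*

Without convexity, Studentization still weakens Linnik's condition.

**Theorem 2.3.** *Let $0<\beta\le1$ and $\gamma=3\beta/(8-2\beta)$.*

*(i) Let $g$ be differentiable, with $g'$ Lipschitz near $\mu$. Assume (C2) with $b=g'(\mu)$, and $\mathbb E\exp(s_0\|X-\mu\|^\beta)<\infty$ for some $s_0>0$. Then (2.2) holds for $x\ge0$ with $1+x\le cn^\gamma$, where $c$ and $A$ depend on $g$ and the law of $X$.*

*(ii) Let $\beta<1$, $g\in C^2(\mathbb R^d)$ and $b=g'(\mu)\ne0$. Suppose that $g''(\mu)(u,u)<0$ for some $u$ with $b(u)=0$. Then there are $K>0$ and a law with mean $\mu$, $\sigma>0$ and $\mathbb E\exp(\|X-\mu\|^\beta)<\infty$ for which (2.3) holds with $x_n=Kn^\gamma$.*

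Thus $\beta=2/5$ suffices for (1.1), and in the situation of (ii) no smaller exponent does.

Finally, define Hotelling's ellipsoid and the associated lower confidence limit by

$$\mathcal E_x=\{m:\sqrt n\,|\ell(\bar X-m)|\le x\,s_n(\ell)\text{ for all }\ell\in\mathbb B^*\},\qquad \underline\theta_x=\min_{m\in\mathcal E_x}g(m).\tag{2.4}$$

For linear $g$ this is Student's confidence limit.

**Theorem 2.4.** *Assume (C1) and (C2), with $g$ not necessarily convex. There are $c,A>0$, depending only on $B,L,r,\sigma$, such that*

$$P(\underline\theta_x\ge g(\mu))=[1-\Phi(x)]\,\Psi_x^*\,e^{O_1R_x}\Big(1+O_2\frac{1+x}{\sqrt n}\Big)\tag{2.5}$$

*for all $x\ge0$ with $1+x\le c\sqrt n$. Here $|O_1|,|O_2|\le A$ and, with $M=|\xi|/\sigma+\|X-\mu\|^{2/3}$,*

$$\Psi_x^*=\exp\Big\{-\frac{x^3\mathbb E\xi^3}{3\sigma^3\sqrt n}\Big\},\qquad R_x=\frac{(1+x)^3}{\sqrt n}\,\mathbb E\Big[M^3\min\Big(1,\frac{(1+x)M}{\sqrt n}\Big)\Big].$$

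The theorem also applies to $-g$, so it covers the upper confidence limit. If $\mathbb E\xi^4+\mathbb E\|X\|^{8/3}<\infty$, then $R_x=O((1+x)^4/n)$, and the corrected approximation has vanishing relative error for $x=o(n^{1/4})$.

**Example 2.1 (optimal values).** Let $g=\sup_{\ell\in\mathcal K}\ell$ for a bounded set $\mathcal K\subset\mathbb B^*$. Suppose that $b\in\mathcal K$ and $\ell(\mu)\le b(\mu)-c_0\|\ell-b\|^2$ on $\mathcal K$, with $c_0>0$. Then (C1) holds with $L=1/(4c_0)$. Provided that $\sigma>0$, Theorem 2.1 therefore covers the following statistics.

* The largest eigenvalue of $n^{-1}\sum Z_i\otimes Z_i$ in a separable Hilbert space. It suffices that the top eigenvalue of $\mathbb EZ\otimes Z$ be simple, with eigenvector $u_0$, and that $\mathbb E\|Z\|^4+\mathbb E\langle Z,u_0\rangle^6<\infty$.
* The sample optimal value $\max_{u\in\Theta}n^{-1}\sum f(u,Z_i)$ of a stochastic program (Shapiro, 1991), with $\Theta$ compact. It suffices that $f(\cdot,Z)$ have two moments in a separable Hilbert space continuously embedded in the Lipschitz functions on $\Theta$, that $\mathbb Ef(u,Z)$ fall off at least quadratically from its maximizer $u_0$, and that $\mathbb E|f(u_0,Z)|^3<\infty$.

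**Remark 2.1.** For a single $g$, convexity is sufficient and quasi-convexity is necessary. We do not classify the functions in between.

If both tails are to satisfy (1.1) for all laws with three moments, then $g$ and $-g$ must both be quasi-convex. The nontrivial sublevel sets are then nested half-spaces, so $g$ is a monotone function of one linear form.

These necessity statements range over all laws on $\mathbb R^d$. More can be true when $X$ is confined to a special set, such as the parabola that underlies the sample variance.

**Remark 2.2.** For convex $g$, the proof shows that the right side of (2.5) is an upper bound for $P(T_n\ge x)$. However, $T_n$ admits no correction $\exp(\kappa_3x^3/\sqrt n)$ on the range $o(n^{1/4})$ with $\kappa_3$ a continuous function of finitely many moments.

To see this, take $g(y_1,y_2)=y_1+y_2^2$, $x=n^{1/5}$ and $X=(\omega,\omega+\zeta)$, where $\omega$ is a random sign independent of $\zeta$. If $\zeta=0$, then
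$$T_n=\frac{\sqrt n(\bar\omega+\bar\omega^2)}{|1+2\bar\omega|\sqrt{1-\bar\omega^2}}.$$
So $T_n\ge x$ forces $\sqrt n\,\bar\omega\ge x+(1-o(1))x^2/\sqrt n$. By Hoeffding's inequality, the logarithm of $P(T_n\ge x)/[1-\Phi(x)]$ is at most $-(1-o(1))n^{1/10}$.

Now let $P(\zeta=j)=\delta e^{-(\log|j|)^2}$ for integers $j\ne0$, with $\delta>0$ small and the remaining mass at zero. Condition on all variables except $\zeta_1$. On the event $|\sum_{i\ge2}\zeta_i|\le n$, the second coordinate of $\bar X$ vanishes with conditional probability at least $\delta e^{-(\log 2n)^2}$. When it vanishes, $T_n$ is Student's statistic of the signs, whose tail is normal at $x$ by (2.5). The logarithm of the ratio is therefore at least $-O(\log^2n)$. Yet every moment converges to that of the first law as $\delta\to0$.

## 3. Proofs

Except in the counterexamples, we normalize so that $\mu=0$, $g(0)=0$, $\sigma=1$ and $L\ge1$. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on the quantities allowed in the theorem concerned. Put

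$$t=\frac{x}{\sqrt{1+x^2/n}},\qquad z=\max(1,t),\qquad\kappa=\frac tz,\qquad\lambda=\frac z{\sqrt n},$$

$$R=n\mathbb E[(\lambda M)^3\min(1,\lambda M)],\qquad\varepsilon_0=\lambda+R,\qquad\varepsilon_1=\lambda z^2,\qquad p=[1-\Phi(t)]\Psi_t^*.$$

By the choice of $c$, we may take $\lambda$ as small as we wish. We have $z\le1+x\le3z$, so $R$ and $R_x$ are comparable. Since $\mathbb EM^2\ge1$ and $\mathbb EM^3\le C$,

$$C^{-1}\lambda^2z^2\le R\le C\varepsilon_1.\tag{3.1}$$

Since $0\le x-t\le x^3/n$, it follows that

$$p=[1-\Phi(x)]\Psi_x^*e^{O(R)}=[1-\Phi(x)]e^{O(\varepsilon_1)}.\tag{3.2}$$

We first write $\mathcal E_x$ as a set of weighted means. With $|\cdot|$ the Euclidean norm on $\mathbb R^n$,

$$\mathcal E_x=\{m_\alpha:|\alpha|\le t\},\qquad m_\alpha=\frac1{N_\alpha}\sum_{i=1}^n(1-\alpha_i)X_i,\qquad N_\alpha=\sum_{i=1}^n(1-\alpha_i)\in[n/2,2n].\tag{3.3}$$

Indeed, with $f_i=\ell(X_i-m)$, the inequality in (2.4) is equivalent to $|\sum f_i|\le t|f|$. As $\ell$ varies, the vectors $f$ form a subspace of $\mathbb R^n$. If $m\in\mathcal E_x$, the projection $\alpha$ of $(1,\ldots,1)$ onto this subspace satisfies $|\alpha|\le t$ and $\sum(1-\alpha_i)(X_i-m)=0$. The converse follows from the Cauchy–Schwarz inequality. In particular, $\mathcal E_x$ is compact.

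Next we truncate. Let $\xi_i$ and $M_i$ be formed from $X_i$, and set

$$I_i=1\{\lambda M_i>1\},\qquad y_i=\lambda\xi_i(1-I_i),\qquad Y_i=\lambda^{3/2}X_i(1-I_i).$$

Then $|y_i|\le1$ and $\|Y_i\|\le1$. Define

$$W_i=y_i-\frac\kappa2y_i^2,\qquad W=\sum_iW_i-\frac{tz}2,$$

$$k=\sum_iI_i,\qquad v=|y|,\qquad Q=\sum_i\|Y_i\|^2,\qquad G=\Big\|\sum_i(1-\kappa y_i)Y_i\Big\|.$$

Split the indices into two halves $\mathcal I_1,\mathcal I_2$, each of size at least $n/3$. Let $k_j$ and $Q_j$ be the corresponding parts of $k$ and $Q$. Give $\mathbb R\times\mathbb B$ the sum norm and put

$$U_i=(y_i^2-\lambda^2,\ (1-\kappa y_i)Y_i),\qquad F_j=\Big\|\sum_{i\in\mathcal I_j}U_i\Big\|,\qquad D_j=k_j+\frac{2F_j^2+Q_j}{z^2}.$$

Since $|v-z|\le|v^2-z^2|/z$,

$$k+(v-z)^2+(G^2+Q)/z^2\le D:=D_1+D_2.\tag{3.4}$$

Let $\Gamma=\{D<z^2,\ 8LQ<z^2\}$ and $\bar D_j=\min(D_j,z^2)$. On $\Gamma$ we have $D=\bar D_1+\bar D_2$.

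The symbol $\mathbf P$ stands for either $P$ or $P^\circ=P(\cdot\mid k=0)$. For $0\le\vartheta\le2$, let $\mathbf P_\vartheta$ have density proportional to $e^{\vartheta W}$ with respect to $\mathbf P$. The observations are i.i.d. under each of these measures. Since $P(I_1=1)\le R/n$, we have $P(k=0)\ge e^{-2R}$.

Call $\vartheta$ *admissible* if $\vartheta=0$ in the case $t<1$, or if $|\vartheta-1|\le\sqrt\lambda$ in the case $t\ge1$.

The positive results follow from three propositions, which are proved after the theorems.

**Proposition 3.1.** *On $\Gamma$ there is an $\alpha$ with $|\alpha|\le t$ such that*

$$\lambda N_\alpha b(m_\alpha)\le W+2D,\qquad\lambda N_\alpha\|m_\alpha\|^2\le4D.\tag{3.5}$$

*On $\Gamma\cap\{k=0\}$, every $\alpha$ with $|\alpha|\le t$ satisfies*

$$\lambda N_\alpha b(m_\alpha)\ge W,\qquad\lambda N_\alpha\|m_\alpha\|^2\le36(D+Q),\tag{3.6}$$

$$\lambda N_\alpha[b(m_\alpha)-L\|m_\alpha\|^2]\ge W-72LD.\tag{3.7}$$

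*In both cases $\|m_\alpha\|^2\le144\lambda\le r^2$.*

**Proposition 3.2.** *Fix $A\ge1$. If $\lambda$ is small enough, then for $0\le\vartheta\le2$ and $j=1,2$,*

$$\mathbf E_\vartheta e^{A\bar D_j}\le\exp\{C_A[\varepsilon_0+(\vartheta-\kappa)^2\varepsilon_1]\},\qquad\mathbf E_\vartheta e^{AQ}\le e^{C_A\varepsilon_1}.\tag{3.8}$$

For admissible $\vartheta$, the first exponent is $O(\varepsilon_0)$ by (3.1).

**Proposition 3.3.** *Let $\varepsilon\in\{\varepsilon_0,\varepsilon_1\}$ and $\Delta=\Delta_1+\Delta_2$, where $\Delta_j\ge0$ is a function of $(X_i)_{i\in\mathcal I_j}$. Suppose that $\mathbf E_\vartheta e^{4\Delta_j}\le e^{C_0\varepsilon}$ for $j=1,2$ and all admissible $\vartheta$. Then*

$$p\,e^{-C\varepsilon}\le\mathbf P(W>\Delta)\le\mathbf P(W\ge-\Delta)\le p\,e^{C\varepsilon},$$

*where $C$ and the required smallness of $\lambda$ also depend on $C_0$.*

We also use the following consequence of Markov's inequality. If $\Xi\ge0$ and $\mathbf Ee^{\min(\Xi,z^2)}\le e^{C\varepsilon_1}$, then

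$$\mathbf P(\Xi\ge z^2)\le\frac{e^{C\lambda z^2}-1}{e^{z^2}-1}\le C\lambda e^{-3z^2/4}.\tag{3.9}$$

Call such an event *negligible*. Since $p\ge C^{-1}z^{-1}e^{-z^2/2-C\varepsilon_1}$, adding or subtracting its probability changes a quantity of the form $pe^{O(\varepsilon_1)}$ by a factor $1+O(\lambda)$. By (3.8) with $\vartheta=0$, the event $\Gamma^c$ is negligible under both $P$ and $P^\circ$.

**Proof of Theorem 2.4.** By (C1), (3.5) and (3.7),

$$\Gamma\cap\{\underline\theta_x\ge0\}\subseteq\{W\ge-72LD\},\qquad\Gamma\cap\{k=0,\ W>72LD\}\subseteq\{\underline\theta_x>0\}.$$

By Proposition 3.2, we may apply Proposition 3.3 with $\Delta_j=72L\bar D_j$ and $\varepsilon=\varepsilon_0$. Use $\mathbf P=P$ for the upper bound. For the lower bound use $\mathbf P=P^\circ$ and $P(k=0)\ge e^{-2R}$. As $\Gamma^c$ is negligible, we obtain $P(\underline\theta_x\ge0)=pe^{O(\lambda+R)}$. By (3.2), this is (2.5). □

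**Proof of Theorem 2.1.** Let $\hat g(m)=g(\bar X)+g'(\bar X)(m-\bar X)$. For every $\ell\in\mathbb B^*$,
$$\min_{\mathcal E_x}\ell=\ell(\bar X)-xs_n(\ell)/\sqrt n.$$
When $s_n(\ell)>0$, the minimum is attained at $\bar X-xn^{-3/2}s_n(\ell)^{-1}\sum\ell(X_i-\bar X)(X_i-\bar X)$. Hence

$$\{\min_{\mathcal E_x}\hat g>0\}\subseteq\{T_n\ge x\}\subseteq\{\min_{\mathcal E_x}\hat g\ge0\}.\tag{3.10}$$

Convexity gives $\hat g\le g$. Therefore $P(T_n\ge x)\le P(\underline\theta_x\ge0)\le pe^{C\varepsilon_0}$.

For the lower bound, let $0<\|a\|\le r/2$ and $\|h\|=\|a\|$. By the subgradient inequality and (C1),

$$(g'(a)-b)(h)\le[g(a+h)-b(a+h)]-[g(a)-b(a)]\le5L\|a\|^2.$$

Also $g'(0)=b$. Replacing $(L,r)$ by $(5L,r/2)$ from the outset, we may assume that $\|g'(a)-b\|\le L\|a\|$ for $\|a\|\le r$. Together with (C1), this gives

$$|\hat g(m)-b(m)|\le3L(\|\bar X\|^2+\|m\|^2)\quad\text{for all }m,\text{ whenever }\|\bar X\|\le r.\tag{3.11}$$

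Note that $\bar X=m_0$. On $\Gamma\cap\{k=0\}$, (3.6) and (3.11) therefore show that
$$\lambda N_\alpha\hat g(m_\alpha)\ge W-C(D+Q)\quad\text{for all }|\alpha|\le t.$$
Apply Proposition 3.3 with $\mathbf P=P^\circ$, $\Delta_j=C(\bar D_j+Q_j)$ and $\varepsilon=\varepsilon_1$. Its hypothesis follows from (3.8) and Hölder's inequality. We obtain $P(T_n\ge x)\ge pe^{-C\varepsilon_1}$, and (3.2) completes the proof. □

**Proof of Theorem 2.3(i).** Both (C1) and (3.11) hold because $g'$ is Lipschitz near $0$. The lower bound just proved used nothing else about $g$, so it remains valid.

For the upper bound, put

$$H=\sum_iI_i\|X_i\|,\qquad h=z^{1/2}n^{3/4},\qquad\eta=\frac{z^2}{h^\beta}=\Big(\frac z{n^\gamma}\Big)^{2-\beta/2},$$

and let $J=J_1+J_2$, where $J_j=\eta\sum_{i\in\mathcal I_j}I_i\|X_i\|^\beta$. Since $\beta\le1$, we have $J\ge z^2(H/h)^\beta$. On $\{J<z^2\}$ it follows that $H<h$, and so
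$$\lambda^3H^2/z^2=z^2(H/h)^2\le J.$$
Moreover, $n\lambda^{3/2}\|\bar X\|\le G+vQ^{1/2}+\lambda^{3/2}H$, and $v\le2z$ on $\Gamma$. Thus on $\Gamma\cap\{J<z^2\}$,

$$n\lambda\|\bar X\|^2\le C(D+Q+J),\qquad\|\bar X\|^2\le C\lambda\le r^2.$$

On this event, (3.5), (3.10) and (3.11) show that $T_n\ge x$ implies $W\ge-C(D+Q+J)$.

Fix $A\ge1$, and take $c$ so small that $A\eta\le s_0/2$. Because $|W_1|\le3/2$, the law of $X_1$ under $\mathbf P_\vartheta$ has a bounded density with respect to its original law. Hence

$$\mathbf E_\vartheta e^{AJ}\le\exp\{Cn\mathbb E[(\lambda M)^3e^{s_0\|X\|^\beta/2}]\}\le e^{C\varepsilon_1}.$$

By (3.9), $\{J\ge z^2\}$ is negligible. Proposition 3.3 with $\mathbf P=P$ and $\Delta_j=C(\bar D_j+Q_j+J_j)$ now gives $P(T_n\ge x)\le pe^{C\varepsilon_1}$. □

The negative results come from one outlier that moves the estimate but leaves its estimated variance bounded.

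**Proposition 3.4.** *Let $g\in C^2(\mathbb R^d)$ and $\mu\in\mathbb R^d$. Suppose that for all large $n$,*
$$\|a_n\|\le\rho,\qquad g'(\mu+a_n)(a_n)=0,$$
*and that $\delta_n=g(\mu+a_n)-g(\mu)$ satisfies $\sqrt n\,\delta_n\to\infty$. Let $X=\mu+Z+\zeta$, where $Z$ is standard normal and $\zeta$ is an independent symmetric vector with $\mathbb E\|\zeta\|^2\le1$. Then, for all large $n$,*

$$P(T_n\ge c_*\sqrt n\,\delta_n)\ge\tfrac12P(\zeta=na_n),$$

*where $c_*>0$ depends only on $g,\mu,\rho$.*

**Proof of Theorem 2.2.** (i) There are $u,u'$ such that $\phi(s)=g(u+s(u'-u))$ attains its maximum over $[0,1]$ at an interior point $s^*$, with $\phi(s^*)>\phi(0)$. By the mean value theorem, $\phi'(s_1)>0$ for some $s_1\in(0,s^*)$. Then $s_1$ is not a maximizer, so $\phi(s_1)<\phi(s^*)$.

Put $\mu=u+s_1(u'-u)$ and $a=(s^*-s_1)(u'-u)$. We have
$$g'(\mu)\ne0,\qquad g'(\mu+a)(a)=0,\qquad g(\mu+a)>g(\mu).$$

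Let $\zeta$ take each of the values $\pm na$ with probability $c'e^{-x_n^2/4}$, for $n\ge1$, and let it be zero otherwise. These probabilities decay faster than every power of $n$. For small $c'$ this defines a law with all moments finite and $\mathbb E\|\zeta\|^2\le1$. The Gaussian component of $X=\mu+Z+\zeta$ gives a smooth positive density and $\sigma>0$. Since $x_n=o(\sqrt n)$, Proposition 3.4 with $a_n=a$ yields (2.3).

(ii) Theorem 2.1 shows that (a) implies (b). Taking $x_n=n^{1/7}$ shows that (b) implies (c).

If $g$ is not convex, it rises above its chord somewhere on a segment $[u,u']$. Choose $\ell$ with $(g+\ell)(u)=(g+\ell)(u')$. Then $g+\ell$ is not quasi-convex, and part (i) shows that (c) fails. □

**Proof of Theorem 2.3(ii).** Scale $u$ so that $g''(\mu)(u,u)=-1$, and choose $w$ with $b(w)=1$. Let $a=su+\tau s^2w$. As $s\to0$, uniformly in $\tau\in[3/4,2]$,

$$g'(\mu+a)(a)=s^2(\tau-1+o(1)),\qquad g(\mu+a)-g(\mu)=s^2(\tau-\tfrac12+o(1)).$$

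For small $s>0$, the intermediate value theorem gives a $\tau$ for which the first expression vanishes. The second is then at least $s^2/8$, and $\|a\|\le Cs\le1$.

Let $c_*$ correspond to $\rho=1$, and let $x_n=Kn^\gamma$. Since $\gamma<1/2$, for large $n$ we may define $a_n$ as above with $s^2=8x_n/(c_*\sqrt n)$. Then $c_*\sqrt n\,\delta_n\ge x_n$. If $K$ is large enough,

$$\|na_n\|^\beta\le C(n^{3/4}x_n^{1/2})^\beta=CK^{\beta/2}n^{2\gamma}\le x_n^2/8.$$

Give each of $\pm na_n$ the mass $c'e^{-x_n^2/4}$, with $c'$ small, and put the remaining mass at zero. The resulting $\zeta$ satisfies $\mathbb E\|\zeta\|^2\le1$ and $\mathbb E\exp(\|\zeta\|^\beta)<\infty$. Hence $X=\mu+Z+\zeta$ has the required exponential moment, and Proposition 3.4 gives (2.3). □

**Proof of Proposition 3.1.** Suppose that $|\alpha|\le t$ and that $\alpha_i=1$ whenever $I_i=1$. Then $\lambda^{3/2}N_\alpha m_\alpha=\sum(1-\alpha_i)Y_i$. Using $\lambda^2N_\alpha\ge z^2/2$ and the Cauchy–Schwarz inequality, we get

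$$\lambda N_\alpha b(m_\alpha)=\sum_i(1-\alpha_i)y_i,\qquad\lambda N_\alpha\|m_\alpha\|^2\le\frac4{z^2}\Big[G^2+Q\sum_{i:I_i=0}(\alpha_i-\kappa y_i)^2\Big].\tag{3.12}$$

We also have the identity

$$\sum_iy_i-tv=W+\kappa(v-z)^2/2.\tag{3.13}$$

On $\Gamma$ we have $k<z^2$. So $k\le t^2$, and $k=0$ if $t<1$. Put $t_k=\sqrt{t^2-k}$, and note that $0\le t-t_k\le\min(\sqrt k,k/z)$. Take
$$\alpha_i=I_i+t_ky_i/v,$$
omitting the second term if $v=0$. The two terms have disjoint supports, so $|\alpha|\le t$. By (3.12), (3.13) and (3.4),

$$\lambda N_\alpha b(m_\alpha)=\sum_iy_i-t_kv\le W+\frac{(v-z)^2}2+k+\sqrt k\,|v-z|\le W+2D.$$

The last sum in (3.12) is at most $(t_k-\kappa v)^2\le2k+2(v-z)^2$. Since $Q\le z^2/8$, this proves (3.5).

Now let $k=0$, and let $\alpha$ be arbitrary with $|\alpha|\le t$. Then $\alpha\cdot y\le tv$ and $|\alpha-\kappa y|\le3z$, so (3.12) and (3.13) give (3.6).

If $t<1$, then $Q\le D$, and (3.7) follows from (3.6). If $t\ge1$, then $\kappa=1$ and

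$$\sum_i(1-\alpha_i)y_i=\sum_iy_i-\frac{v^2+|\alpha|^2}2+\frac{|\alpha-y|^2}2\ge W+\frac{|\alpha-y|^2}2.$$

Since $8LQ<z^2$, (3.12) also gives $L\lambda N_\alpha\|m_\alpha\|^2\le4LD+|\alpha-y|^2/2$. Subtracting proves (3.7).

The final assertion follows from $D,Q<z^2$ and $\lambda N_\alpha\ge z^2/(2\lambda)$. □

The next two proofs use some moment estimates.

**Lemma 3.1.** *We have*

$$n\mathbf Ey_1=O(R),\qquad n\mathbf Ey_1^2=z^2+O(R),\qquad n\mathbf Ey_1^3=n\lambda^3\mathbb E\xi^3+O(R),\qquad n\mathbf Ey_1^4=O(R).$$

*For $0\le\vartheta\le2$, the law of $X_1$ under $\mathbf P_\vartheta$ has density at most $C$ with respect to its original law. On $\{I_1=0\}$ this density equals $c_\vartheta e^{\vartheta W_1}$, with a constant $c_\vartheta=1+O(\lambda^2)$. Moreover,*

$$\mathbf E_\vartheta y_1^2=\lambda^2+O(\lambda^3),\qquad\operatorname{Var}_\vartheta W_1=\lambda^2+O(\lambda^3),\qquad\mathbf E_\vartheta(|y_1|^3+\|Y_1\|^2)\le C\lambda^3.$$

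**Proof.** We have $\mathbb E[(\lambda M_1)^qI_1]\le R/n$ for $0\le q\le3$, and $\mathbb E[(\lambda M_1)^4(1-I_1)]\le R/n$. This gives the first four estimates under $P$. Passing to $P^\circ$ multiplies these moments by $1+O(R/n)$.

The remaining statements follow from $R/n\le C\lambda^3$, $|W_1|\le3/2$, $e^{\vartheta W_1}=1+\vartheta y_1+O(y_1^2)$ and $\max(|y_1|^3,\|Y_1\|^2)\le(\lambda M_1)^3$. □

**Proof of Proposition 3.2.** For i.i.d. variables $\phi_i\in[0,1]$,
$$\mathbf E_\vartheta e^{A\sum\phi_i}\le\exp(e^An\mathbf E_\vartheta\phi_1).$$
By Lemma 3.1, this bounds the exponential moments of $k$, $Q/z^2$ and $Q$ by $e^{C_AR}$, $e^{C_A\lambda}$ and $e^{C_A\varepsilon_1}$, respectively. It remains to treat $F_j$.

We first bound its mean. We have $(1-\kappa y_1)e^{\vartheta W_1}=1+(\vartheta-\kappa)y_1+O(y_1^2)$. Also

$$\|\mathbb EY_1\|\le\mathbb E[(\lambda M_1)^{3/2}I_1]\le C\lambda^3,\qquad\mathbb E|y_1|\|Y_1\|\le C\lambda^{5/2},\qquad\mathbb Ey_1^2\|Y_1\|\le C\lambda^3.$$

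With Lemma 3.1, these give

$$n\|\mathbf E_\vartheta U_1\|\le Cz^2(\lambda+|\vartheta-\kappa|\sqrt\lambda).\tag{3.14}$$

Let $\omega_i$ be independent random signs, and take all sums over $\mathcal I_j$. By the density bound, the original law of $X$ is a mixture that gives weight $1/C$ to its law under $\mathbf P_\vartheta$. Apply Jensen's inequality first to the signs of the observations drawn from the other component, and then to the mixture labels. This yields

$$\mathbf E_\vartheta\Big\|\sum\omega_iX_i\Big\|\le C\,\mathbb E\Big\|\sum\omega_iX_i\Big\|\le C\sqrt n,$$

where the last step uses symmetrization and (C2). By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapters 4 and 6), the second coordinate of $\sum(U_i-\mathbf E_\vartheta U_i)$ has expected norm at most $C(n\lambda^3)^{1/2}=Cz\sqrt\lambda$. The first coordinate satisfies the same bound by a variance estimate. Together with (3.14) and (3.1), this gives

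$$(\mathbf E_\vartheta F_j)^2/z^2\le C[\varepsilon_0+(\vartheta-\kappa)^2\varepsilon_1].\tag{3.15}$$

For the fluctuation $F=F_j-\mathbf E_\vartheta F_j$ we use Yurinskii's martingale argument (ibid., Chapter 6). By the triangle inequality, the martingale differences of $F$ are bounded by $\|U_i\|+\mathbf E_\vartheta\|U_i\|\le6$. Their conditional variances are therefore at most $C\lambda^3$. So, for every fixed $K\ge1$,

$$\mathbf E_\vartheta F^2\le C\lambda z^2,\qquad\mathbf E_\vartheta\cosh(uF)\le\exp(C_Ku^2\lambda z^2)\quad\text{for }|u|\le K.$$

Put $w=\min(F^2/z^2,z^2)$. For $1\le s<z^2$, take $u=K\sqrt s/z$. If $\lambda$ is small enough,

$$\mathbf P_\vartheta(w>s)\le\frac{e^{C_K\lambda s}-1}{\cosh(Ks)-1}\le C_K\lambda e^{-Ks/2}.$$

With $K=2A+2$ we obtain

$$\mathbf E_\vartheta e^{Aw}\le1+Ae^A\mathbf E_\vartheta w+\int_1^{z^2}Ae^{As}\mathbf P_\vartheta(w>s)\,ds\le1+C_A\lambda.$$

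Finally,
$$\bar D_j\le k_j+Q_j/z^2+4(\mathbf E_\vartheta F_j)^2/z^2+4w.$$
Since $A$ was arbitrary, Hölder's inequality and (3.15) prove (3.8). □

**Proof of Proposition 3.3.** By Lemma 3.1, the Berry–Esseen bound for the sum of the $W_i$ over either half is $Cn^{-1/2}=C\lambda/z$. Hence, for every interval $S$ determined by $(X_i)_{i\in\mathcal I_j}$,

$$\mathbf P_\vartheta(W\in S\mid X_i,\ i\in\mathcal I_j)\le C(|S|+\lambda)/z.\tag{3.16}$$

We also use $\Delta\le2\max_j\Delta_j$ and, for admissible $\vartheta$, Jensen's bound $\mathbf E_\vartheta\Delta_j\le C\varepsilon$.

*The case $t<1$.* Here $z=1$ and $\varepsilon\le C\lambda$. The variable $W$ has mean $-t+O(\lambda)$ and variance $1+O(\lambda)$, so $\mathbf P(W>0)=1-\Phi(t)+O(\lambda)$. By (3.16),

$$\mathbf P(|W|\le\Delta)\le\sum_j\mathbf P(|W|\le2\Delta_j)\le C\lambda.$$

This proves the claim.

*The case $t\ge1$.* Now $z=t$ and $\kappa=1$. Let $\Lambda(\vartheta)=\log\mathbf Ee^{\vartheta W}$. We have
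$$e^{W_1}=1+y_1-y_1^3/3+O(y_1^4),\qquad W_1e^{W_1}=y_1+y_1^2/2+O(|y_1|^3).$$
Lemma 3.1 therefore gives

$$\Lambda(1)=-t^2/2+\log\Psi_t^*+O(R),\qquad\Lambda'(1)=O(\lambda t^2),\qquad\Lambda''=t^2(1+O(\lambda))\text{ on }[0,2].$$

For $0\le s\le\sqrt\lambda\,t^2/4$, the equation $\Lambda'(\vartheta)=s$ has an admissible solution, with $|\vartheta-1|\le2s/t^2+C\lambda$. Put $V=W-s$. By Taylor's formula and (3.1), every event $E$ satisfies

$$\mathbf P(E)=e^{\Lambda(\vartheta)-\vartheta s}\,\mathbf E_\vartheta[e^{-\vartheta V};E]=e^{-t^2/2}\,\Psi_t^*\,e^{O(R+s)}\,\mathbf E_\vartheta[e^{-\vartheta V};E].\tag{3.17}$$

Let $\psi(u)=e^{u^2/2}[1-\Phi(u)]$. For $u\ge1/2$ we have $\psi(u)\asymp1/u$ and $|\psi'(u)|\le C/u^2$. Under $\mathbf P_\vartheta$ the variable $V$ is centered. The Berry–Esseen theorem and integration by parts give

$$\mathbf E_\vartheta[e^{-\vartheta V};V>0]=\psi\big(\vartheta\sqrt{\Lambda''(\vartheta)}\big)+O(\lambda/t)=\psi(t)[1+O(\lambda+s/t^2)].\tag{3.18}$$

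For the upper bound take $s=0$. Using $\vartheta\le3/2$, (3.16) and $ue^{3u}\le e^{4u}-1$ for $u\ge0$, we get

$$\mathbf E_\vartheta[e^{-\vartheta V};-\Delta\le V\le0]\le\frac Ct\sum_j\mathbf E_\vartheta[(\Delta_j+\lambda)e^{3\Delta_j}]\le C\psi(t)\big(e^{C_0\varepsilon}-1+\lambda e^{C_0\varepsilon}\big).$$

Since $\lambda\le\varepsilon$, the sum of this and (3.18) is at most $\psi(t)e^{C\varepsilon}$. Now (3.17) gives $\mathbf P(W\ge-\Delta)\le pe^{C\varepsilon}$.

For the lower bound take $s=K\varepsilon$, with a constant $K$ to be chosen. This is allowed for small $\lambda$, because $\varepsilon\le C\lambda t^2$. If $V>0$ and $W\le\Delta$, then $0<V\le2\Delta_j-s$ for some $j$. Apply (3.16) on intervals of length at most one, and use $\min(1,(u-s)_+)\le u/(1+s)$ for $u\ge0$. This gives

$$\begin{aligned}\mathbf E_\vartheta[e^{-\vartheta V};V>0,\ W\le\Delta]&\le\frac Ct\sum_j\Big(\mathbf E_\vartheta\min\{1,(2\Delta_j-s)_+\}+\lambda\Big)\\&\le C\psi(t)\Big(\frac\varepsilon{1+K\varepsilon}+\lambda\Big).\end{aligned}$$

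Subtracting this from (3.18), we find that $\mathbf E_\vartheta[e^{-\vartheta V};W>\Delta]\ge\psi(t)(1-\delta)$, where

$$\delta=C_1\Big(\lambda+\frac{K\varepsilon}{t^2}+\frac\varepsilon{1+K\varepsilon}\Big)$$

and $C_1$ does not depend on $K$. Choose $K=4C_1$, and then take $\lambda$ small. Then $\delta\le\min(1/2,C\varepsilon)$, so $1-\delta\ge e^{-C\varepsilon}$. By (3.17), $\mathbf P(W>\Delta)\ge pe^{-C\varepsilon}$. □

**Proof of Proposition 3.4.** Write $X_i=\mu+Z_i+\zeta_i$. Put $X_1'=Z_1$, and $X_i'=X_i-\mu$ for $i\ge2$. These vectors are independent and centered, and they are independent of $\zeta_1$. By Markov's inequality, the event

$$n\|\bar X'\|^2+\frac1n\sum_i\|X_i'\|^2\le4(d+1)$$

has probability at least $1/2$.

On its intersection with $\{\zeta_1=na_n\}$ we have $\bar X=\mu+a_n+O(n^{-1/2})$. So $g(\bar X)-g(\mu)\ge\delta_n/2$ for large $n$. The functional $\ell=g'(\bar X)$ satisfies $\|\ell\|\le C$. It also satisfies $|\ell(a_n)|\le Cn^{-1/2}$, because $g'(\mu+a_n)(a_n)=0$. Therefore

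$$s_n^2(\ell)\le\frac1n\sum_i\ell(X_i-\mu)^2\le2n\,\ell(a_n)^2+\frac2n\sum_i\ell(X_i')^2\le C,$$

where $C$ depends only on $g,\mu,\rho$. Thus $T_n\ge c_*\sqrt n\,\delta_n$ on this intersection. □

## References

Callaert, H. and Janssen, P. (1978). The Berry–Esseen theorem for U-statistics. *The Annals of Statistics*, 6:417–421.

Duchi, J. C., Glynn, P. W., and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 46:946–969.

Gao, F. and Zhao, X. (2011). Delta method in large deviations and moderate deviations for estimators. *The Annals of Statistics*, 39:1211–1240.

Gao, L., Shao, Q.-M., and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *The Annals of Statistics*, 50:673–697.

Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

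Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *The Annals of Probability*, 31:2167–2215.

Lai, T. L., Shao, Q.-M., and Wang, Q. (2011). Cramér type moderate deviations for Studentized U-statistics. *ESAIM: Probability and Statistics*, 15:168–179.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. Cramér-type moderate deviation for general self-normalized non-linear statistics. Manuscript.

Liu, W. and Shao, Q.-M. (2013). A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *The Annals of Statistics*, 41:296–322.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electronic Journal of Statistics*, 10:1001–1063.

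Shao, Q.-M. (1999). A Cramér type large deviation result for Student's t-statistic. *Journal of Theoretical Probability*, 12:385–398.

Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22:2029–2079.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30:169–186.

Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. *Journal of Theoretical Probability*, 24:307–329.

Wang, Q., Jing, B.-Y., and Zhao, L. (2000). The Berry–Esséen bound for Studentized statistics. *The Annals of Probability*, 28:511–535.
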